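# A Short Proof for Estimation with Multiple Sources of Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Sayed and Chandrasekaran on worst-case least-squares estimation, in which each block of columns of the data matrix carries its own uncertainty bound. The assumptions are theirs: the nominal matrix has full column rank and the measurement lies outside its range. The proof follows the direction of the worst-case residual instead of the worst-case matrix. One inequality then yields uniqueness and a single optimality test for zero, regular, and boundary solutions. No gradients, subdifferentials, or duality theorems are used.

## 1. Introduction and problem formulation

This paper concerns the estimation problem with bounded data uncertainties (BDU) posed by Sayed and Chandrasekaran [1]; see also their journal paper [2]. Let $A=[A_1\ \ldots\ A_K]$ be a real $N\times n$ matrix, partition $x=\mathrm{col}\{x_1,\ldots,x_K\}$ to match, and let $b\in\mathbb R^N$ and $\eta_1,\ldots,\eta_K\ge0$ be given. The problem is

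$$\min_x J(x),\qquad J(x)\triangleq\max_{\substack{\|\delta A_i\|\le\eta_i\\ 1\le i\le K}}\|(A+\delta A)x-b\|, \tag{1}$$

where $\delta A=[\delta A_1\ \ldots\ \delta A_K]$. Vectors carry the Euclidean norm and matrices the spectral norm. As in [1], we assume throughout that

$$\mathrm{rank}(A)=n,\qquad b\notin\mathcal R(A). \tag{2}$$

Equivalently, the columns of $[A\ \ b]$ are linearly independent.

The main result of [1], its Theorem 2, says that (1) has a unique solution, decides when that solution is zero, and characterizes solutions with no zero block by an orthogonality condition. We prove all of it as Theorem 2 below. The argument in [1] has four stages: a separate study of the zero solution, a worst-case matrix, strict convexity of $J$, and a gradient computation that is valid when no block of $x$ vanishes.

The shortest route we know in the later literature combines three ingredients.

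1. A closed form for $J$. See [3, 4] for one block and [5, Thm. 1] for one-column blocks. It identifies (1) with the group square-root lasso [6].
2. A uniqueness argument, by strict convexity or, as in [7] for the $\ell_1$ penalty, by Fenchel duality.
3. The Karush–Kuhn–Tucker (KKT) conditions. These are obtained from the gradient of the residual norm, the sum rule for subdifferentials, and the subdifferential of the penalty; see [6] and [8, Sec. 2].

We carry out only the first computation, but we keep its case of equality (Lemma 1). Uniqueness then takes one line, and the optimality conditions follow from the triangle and Cauchy–Schwarz inequalities. The only fact used from analysis, apart from continuity, is that a continuous function tending to infinity attains its minimum.

The contribution is this shorter argument, and several of its parts are known. The test in Theorem 1 is the KKT condition of [6, 8]. The normalized residual is the dual solution in [7, Cor. 3.2]. For norm penalties, the "only if" half of Lemma 2 is [8, Lemma 2], where it is deduced from the KKT conditions; we proceed in the opposite order. The step along a segment in its proof is a classical device from proofs of minimax theorems [9, Ch. VI]. None of these results is assumed below.

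## 2. Worst-case directions

For a scalar $a$, write $a^\dagger=1/a$ if $a\ne0$, and $0^\dagger=0$. Define

$$u(x)\triangleq\frac{b-Ax}{\|b-Ax\|},\qquad q_i(x)\triangleq\eta_i\|x_i\|^\dagger x_i .$$

By (2), the unit vector $u(x)$ is defined and continuous for every $x$. In contrast, the worst-case matrix of [1] can jump where a block of $x$ vanishes. This is why working with $u$ lets us treat all solutions together.

For a unit vector $v$, let

$$L(y,v)\triangleq v^T(b-Ay)+\sum_{i=1}^K\eta_i\|y_i\| .$$

**Lemma 1** *For all $x$ and $y$,*

$$L(y,u(x))\le J(y),\qquad\text{with equality exactly when } x=y. \tag{3}$$

**Proof:** For a unit vector $v$ and $\|\delta A_i\|\le\eta_i$, we have $-v^T\delta A_iy_i\le\eta_i\|y_i\|$. Equality holds for the admissible choice $\delta A_i=-v\,q_i^T(y)$. Interchanging two maxima therefore gives

$$J(y)=\max_{\|v\|=1}\ \max_{\{\|\delta A_i\|\le\eta_i\}}v^T\big(b-(A+\delta A)y\big)=\max_{\|v\|=1}L(y,v).$$

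By Cauchy–Schwarz, the last maximum is attained at $v=u(y)$ and nowhere else.

It remains to see that $u(x)=u(y)$ forces $x=y$. The columns of $[A\ \ b]$ are independent, so we may compare coefficients in $u(x)=u(y)$. Those of $b$ give $\|b-Ax\|=\|b-Ay\|$, and the others then give $x=y$. ◊

In particular, $J(x)=L(x,u(x))=\|b-Ax\|+\sum_i\eta_i\|x_i\|$. This function is continuous, and it tends to infinity with $\|x\|$ because $\mathrm{rank}(A)=n$. Hence (1) has a solution.

## 3. A test for optimality

To decide whether $x$ is optimal, we may hold the direction fixed at $u(x)$.

**Lemma 2** *A vector $x$ minimizes $J$ if, and only if, it minimizes $y\mapsto L(y,u(x))$. It is then the only minimizer of $J$.*

**Proof:** If $x$ minimizes $L(\cdot,u(x))$, then (3) gives, for every $y\ne x$,

$$J(x)=L(x,u(x))\le L(y,u(x))<J(y).$$

Conversely, let $x$ minimize $J$. Fix $y$, and put $z=(1-t)x+ty$ with $0<t\le1$. By (3) and the triangle inequality,

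$$
\begin{aligned}
J(x)\le J(z)=L(z,u(z))&\le(1-t)\,L(x,u(z))+t\,L(y,u(z))\\
&\le(1-t)\,J(x)+t\,L(y,u(z)).
\end{aligned}
$$

Thus $J(x)\le L(y,u(z))$. Letting $t\to0$ gives $L(x,u(x))=J(x)\le L(y,u(x))$. ◊

Once the direction is fixed, the blocks decouple.

**Theorem 1** *Under (2), problem (1) has exactly one solution. A vector $x$ is that solution if, and only if, for every $i$,*

$$\|A_i^Tu(x)\|\le\eta_i,\qquad\text{and}\qquad A_i^Tu(x)=q_i(x)\ \text{ whenever } x_i\ne0. \tag{4}$$

**Proof:** Existence was shown in Section 2 and uniqueness in Lemma 2. Put $g_i=A_i^Tu(x)$, so that

$$L(y,u(x))=u^T(x)\,b+\sum_{i=1}^K\big(\eta_i\|y_i\|-g_i^Ty_i\big). \tag{5}$$

By Lemma 2, $x$ solves (1) exactly when each $x_i$ minimizes the $i$-th term of this sum.

If $\|g_i\|>\eta_i$, that term tends to $-\infty$ along the ray through $g_i$ and has no minimizer. If $\|g_i\|\le\eta_i$, then

$$g_i^Ty_i\le\|g_i\|\,\|y_i\|\le\eta_i\|y_i\|,$$

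so the term has minimum value zero, attained at $y_i=0$. A nonzero $y_i$ attains it exactly when both inequalities are equalities, that is, when $g_i=\eta_iy_i/\|y_i\|$. Taking $y_i=x_i$ gives (4). ◊

What remains is to read (4) in the notation of [1].

## 4. The orthogonality condition

Let $q(x)=\mathrm{col}\{q_1(x),\ldots,q_K(x)\}$, and let $\mathcal X$ be the set of vectors with no zero block. The orthogonality condition of [1] is

$$\left[A+\frac{(Ax-b)\,q^T(x)}{\|Ax-b\|}\right]^T(Ax-b)=0. \tag{6}$$

Its left side equals

$$A^T(Ax-b)+\|Ax-b\|\,q(x)=\|Ax-b\|\,\big(q(x)-A^Tu(x)\big). \tag{7}$$

So (6) says that $A_i^Tu(x)=q_i(x)$ for every $i$.

**Regular solutions.** Since $\|q_i(x)\|\le\eta_i$, condition (6) always implies (4). For $x\in\mathcal X$, condition (4) also implies (6).

**The zero solution.** Since $u(0)=b/\|b\|$, condition (4) at $x=0$ reads

$$\eta_i\ge\|A_i^Tb\|/\|b\|\qquad\text{for all } i. \tag{8}$$

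**Boundary solutions.** These are the nonzero solutions outside $\mathcal X$. Suppose the solution is of this kind, and let $S$ index its nonzero blocks. It minimizes $J$ among the vectors that vanish outside $S$. Its nonzero blocks therefore form the regular solution of the smaller problem with blocks $\{A_i\}_{i\in S}$, which again satisfies (2). Hence they obey the orthogonality condition of that problem.

This justifies the procedure given in [1] for $K=2$, and extends it to any $K$: find the regular solutions of the smaller problems, pad them with zeros, and keep the one of least cost. By (4), the right candidate can also be recognized on its own, as the one with $\|A_j^Tu(x)\|\le\eta_j$ for all $j\notin S$.

## 5. Statement of the solution

Introduce the regularization parameters

$$\alpha_i=\eta_i\,\|Ax-b\|\,\|x_i\|^\dagger. \tag{9}$$

Then $\|Ax-b\|\,q_i(x)=\alpha_ix_i$, so by the left side of (7), condition (6) is the same as

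$$\big(A^TA+\mathrm{diag}\{\alpha_1I,\ldots,\alpha_KI\}\big)\,x=A^Tb. \tag{10}$$

**Theorem 2 (Sayed and Chandrasekaran [1])** *Assume (2). Then (1) has a unique solution $\hat x$, which is described as follows.*

**I.** *$\hat x=0$ exactly when $\eta_i\ge\|A_i^Tb\|/\|b\|$ for all $i$.*

**II.** *$\hat x\ne0$ exactly when $\eta_i<\|A_i^Tb\|/\|b\|$ for some $i$. In that case:*

- **II.1** *$\hat x\in\mathcal X$ exactly when (6) has a solution in $\mathcal X$. Then $\hat x$ is the only solution of (6), and also the only $x$ that solves the system (9)–(10).*
- **II.2** *If (6) has no solution in $\mathcal X$, then $\hat x$ is a boundary solution.*

**Proof:** By Theorem 1, $\hat x$ exists and is the only vector that satisfies (4). At $x=0$, (4) is (8), which proves I and the first sentence of II.

Every solution of (6), or equivalently of (9)–(10), satisfies (4) and so equals $\hat x$. If $\hat x\in\mathcal X$, then $\hat x$ satisfies (6). These two facts prove II.1.

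In II.2, $\hat x$ is nonzero and, by II.1, lies outside $\mathcal X$. ◊

## 6. An example and an application

The example concerns the words "in $\mathcal X$" in II.1. They appear in Theorem 1 of [1] and are understood in its Theorem 2, and they cannot be dropped. Take

$$A_1=\mathrm{col}\{1,0,0\},\quad A_2=\mathrm{col}\{0,1,0\},\quad b=\mathrm{col}\{4,0,4\},\quad \eta_1=\eta_2=3/5.$$

At $x=\mathrm{col}\{1,0\}$ we find $u(x)=\mathrm{col}\{3/5,0,4/5\}$ and $A^Tu(x)=\mathrm{col}\{3/5,0\}=q(x)$. This $x$ solves (6) and is therefore the minimizer, although it lies outside $\mathcal X$.

The application is to (1) viewed as a game. Put $\hat u=u(\hat x)$ and $\widehat{\delta A}=-\hat u\hat u^TA$. The $i$-th block of $\widehat{\delta A}$ has norm $\|A_i^T\hat u\|$, so this perturbation is admissible by (4). For $x=y=\hat x$ every term of the sum in (5) vanishes, so $J(\hat x)=\hat u^Tb$. Since $\hat u^T(A+\widehat{\delta A})=0$, every admissible $\delta A$ and every $y$ satisfy

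$$\|(A+\delta A)\hat x-b\|\ \le\ \hat u^Tb\ \le\ \|(A+\widehat{\delta A})y-b\|.$$

Under (2), the pair $(\hat x,\widehat{\delta A})$ is thus a saddle point of the game, whether $\hat x$ is zero, regular, or a boundary solution. When $\hat x=0$, the matrix $\widehat{\delta A}$ is the perturbation built in Lemma 1 of [1].

## References

Result numbers for [5]–[8] refer to the arXiv versions.

[1] A. H. Sayed and S. Chandrasekaran, Estimation in the presence of multiple sources of uncertainties with applications, *Proc. Asilomar Conference on Signals, Systems, and Computers*, 1998.

[2] A. H. Sayed and S. Chandrasekaran, Parameter estimation with multiple sources and levels of uncertainties, *IEEE Trans. Signal Processing*, vol. 48, no. 3, pp. 680–692, 2000.

[3] L. El Ghaoui and H. Lebret, Robust solutions to least-squares problems with uncertain data, *SIAM J. Matrix Analysis and Applications*, vol. 18, no. 4, pp. 1035–1064, 1997.

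[4] S. Chandrasekaran, G. H. Golub, M. Gu, and A. H. Sayed, Parameter estimation in the presence of bounded data uncertainties, *SIAM J. Matrix Analysis and Applications*, vol. 19, no. 1, pp. 235–252, 1998.

[5] H. Xu, C. Caramanis, and S. Mannor, Robust regression and Lasso, arXiv:0811.1790, 2008.

[6] F. Bunea, J. Lederer, and Y. She, The group square-root lasso: Theoretical properties and fast algorithms, arXiv:1302.0261, 2013.

[7] A. Berk, S. Brugiapaglia, and T. Hoheisel, Square root LASSO: Well-posedness, Lipschitz stability and the tuning trade off, arXiv:2303.15588, 2023.

[8] B. Stucky and S. van de Geer, Sharp oracle inequalities for square root regularization, arXiv:1509.04093, 2015.

[9] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.
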